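# Multidimensional Sorting: The Limits of Distribution-Free Comparative Statics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boerma, Ottolini and Tsyvinski (2025) compute the derivative of sorting and earnings with respect to technology for a given skill distribution. We determine how large the response to a technological change of size $t$ can be when the distribution is arbitrary. We fix a smooth technology, a smooth initial equilibrium with uniformly strict complementarity, and any change that is not symmetric. With two skills, under the twist, convexity and weak Ma-Trudinger-Wang conditions, the worst-case distance of reallocation and the worst-case change in relative earnings both have exact order $\sqrt t$. With three or more skills, both have order one, however small $t$ is. In that case every pattern of earnings changes across finitely many given groups, within a range independent of $t$, is approximated by an economy with a smooth positive density. The extremal distributions depend on $t$.

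**JEL-Codes**: C78, D31, J24.

## 1 Introduction

Empirical models of sorting describe a worker by a short list of skills, two in Lindenlaub (2017) and three in Lise and Postel-Vinay (2020). The distribution of these skills must be inferred, and it is known least well where workers are scarce. Does a small change in technology have a small effect on sorting and earnings, whatever the distribution? Does the answer depend on the number of skills?

Boerma, Ottolini and Tsyvinski (2025), henceforth BOT, split technological change into a gradient, which moves earnings, and a remainder, which moves workers. The split solves a Poisson equation that depends on the density of skills. One of their conclusions holds for every density: a *symmetric* change, meaning one that is itself a gradient, passes into earnings one for one and moves nobody. We determine how much distribution-free control remains for all other changes.

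We fix the technology, the initial assignment and the initial earnings schedule, which we assume smooth with uniformly strict complementarity. We vary only the number of matches of each type. Our main result (Theorem 1) gives the order of the worst-case response to a change of size $t$.

| Number of skills | Distance of reallocation | Change in relative earnings |
|---|---|---|
| One (always symmetric) | $0$ | at most $t$ |
| Two, not symmetric | $\sqrt t$ | $\sqrt t$ |
| Three or more, not symmetric | $1$ | $1$ |

The first row is the known benchmark. The upper bounds in the second row (Theorem 2) also use twist, convexity and Ma-Trudinger-Wang conditions, as BOT do. They need no bound on the density, and the bound on reallocation holds for every probability measure. The lower bounds are attained by smooth positive densities. With three skills, the earnings changes of finitely many groups can be prescribed freely within a fixed range (Theorem 4).

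To understand the lower bounds, consider a thin ladder of worker types, that is, a curve joining two large groups. While nobody on the ladder changes jobs, the change in the earnings gap between the groups is the integral of the change in marginal products along the ladder. Each turn of the ladder adds about $t$ times the area it encloses. Accumulation is limited because firms can hire across turns: between workers at distance $\delta$, the accumulated gap can be at most of order $\delta^2$.

A planar spiral with $n$ turns has spacing $1/n$. It therefore supports about $t^{-1/2}$ turns and a total gap of $\sqrt t$. In three dimensions, a coil has room for eight copies of itself at scale $2/5$. Since $8(2/5)^2>1$, each generation of copies adds more area than the last.

The main difficulty is to show that no planar distribution does better than the spiral. We follow the chain in which one worker is replaced by a second, the second by a third, and so on. Market clearing forces the chain to return. It may wind many times, but erasing its loops leaves a simple closed curve, and in the plane such a curve encloses bounded area. The part of the change that earnings do not absorb thus integrates to at most order $t$ along this curve. We show that every piece of the chain contributes a nonnegative amount, and that a replacement over distance $s$ forces a contribution of order $s^2$ which survives the erasure.

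**Literature.** Stability in mean square near a regular equilibrium is well understood (Gigli, 2011; Li and Nochetto, 2021; Gallouët, Mérigot and Thibert, 2022). Our Assumption 1 is a form of the strong $c$-concavity in the last of these papers. Other estimates restrict the distribution. Delalande and Mérigot (2023) and Caja-Lopez, Delgadino and Kitagawa (2026) use bounds on densities, and Ford (2026b) uses upper bounds on the mass of balls. The instability examples of Letrouit and Mérigot (2024) and Letrouit (2025) perturb a marginal distribution. We instead take the technological change as given and find the worst case for each such change.

The closest predecessor of Theorem 2 is the uniform displacement estimate of Bouchitté, Jimenez and Rajesh (2007), extended by Jylhä and Rajala (2016). For quadratic transport between a density $f$ on a convex set in $\mathbb R^d$ and its rotation by an angle $t$, it gives a bound of order $(t^2/\min f)^{1/(d+2)}$. We show that the dependence on $f$ can be removed entirely in the plane, and that in higher dimensions no bound that vanishes with $t$ is uniform in $f$. To our knowledge, neither fact was known.

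We borrow several ideas. The segments in Section 4 come from the regularity theory of Loeper (2009), Kim and McCann (2010) and Villani (2009, Chapter 12). Integrating around a planar closed orbit is the idea behind Bendixson's criterion. Ford (2026a) shows that dual potentials are determined along rectifiable curves in the support, and Lemma 5 uses his argument. Our coil combines the self-similar arc of Whitney (1935) with the accumulation of area by small loops familiar from rough paths (Lyons, 1998).

## 2 Model

We use the rearrangement formulation of BOT, in which each job is labeled by the type of worker who initially holds it.

### 2.1 Environment

Worker types lie in a compact convex set $X\subset\mathbb R^d$ with nonempty interior and have distribution $\mu$. Job labels then also have distribution $\mu$. Worker $q$ produces $y_t(q,x)$ in job $x$, where $y$ is smooth in $(t,q,x)$ on a neighborhood of $[0,\bar t]\times X\times X$.

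If output in terms of job characteristics is $Y_t(q,z)$ and the initial assignment is $\tau$, then $y_t(q,x)=Y_t(q,\tau(x))$. Varying $\mu$ for fixed $y$ thus varies the distributions of workers and jobs together and preserves $\tau$.

Technological change is the change in marginal products at the initial matches. We write it, and the asymmetry of its Jacobian, as
$$
\mathcal A_t(x)=\nabla_1y_t(x,x)-\nabla_1y_0(x,x),\qquad \Omega_t=D\mathcal A_t-D\mathcal A_t^\top .
$$
Let $\epsilon_t=\max_X\|\Omega_t\|$ in operator norm, so that $\epsilon_t=O(t)$. A dot over $\mathcal A$ or $\Omega$ denotes the derivative at $t=0$. The change is *not symmetric* if $\dot\Omega$ does not vanish identically.

### 2.2 Competitive Equilibrium

An equilibrium consists of a coupling $\pi_t$ of $\mu$ with itself, earnings $w_t$ and profits $v_t$. They satisfy
$$
w_t(q)=\max_{x\in X}\{y_t(q,x)-v_t(x)\},\qquad v_t(x)=\max_{q\in X}\{y_t(q,x)-w_t(q)\}, \tag{1}
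$$
and the slack
$$
S(q,x)=w_t(q)+v_t(x)-y_t(q,x)\ \ge 0
$$
vanishes on the support of $\pi_t$. A pair $(q,x)$ in the support means that $q$ replaces $x$.

By Kantorovich duality (Villani, 2009, Theorem 5.10), equilibria exist, and their assignments are exactly the couplings that maximize output. Any maximizer forms an equilibrium with any equilibrium pair $(w_t,v_t)$. By (1), earnings and profits are Lipschitz, uniformly in $t$ and $\mu$.

If $\mu$ has full support, every worker $q$ is matched to some job $x$, and
$$
\nabla w_t(q)=\nabla_1y_t(q,x) \tag{2}
$$
at interior points of differentiability. Earnings are then unique up to a constant.

### 2.3 Assumptions

**Assumption 1.** *Strict Complementarity.* There are smooth functions $w,v$ and a constant $\kappa>0$ such that
$$
w(q)+v(x)-y_0(q,x)\ge\kappa|q-x|^2\qquad\text{for all }q,x\in X,
$$
with equality when $q=x$.

This is a global form of the condition that the complementarity matrix $\mathcal C(x)=\nabla^2_{12}y_0(x,x)$ is positive definite. It makes the identity assignment with earnings $w$ an initial equilibrium for every $\mu$. We maintain it throughout. The next assumption is used only for the upper bound with two skills.

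**Assumption 2.** *Twist, Convexity and Weak Ma-Trudinger-Wang Condition.* For all $t\in[0,\bar t]$ and $q,x\in X$:

1. The matrix $\nabla_{12}^2y_t(q,x)$ is invertible.
2. The maps $\nabla_1y_t(q,\cdot)$ and $\nabla_2y_t(\cdot,x)$ are injective on $X$ and have convex images.
3. Let $\xi(p)$ be the job with $\nabla_1y_t(q,\xi(p))=p$. For each vector $e$, the function $p\mapsto e^\top\nabla_{11}^2y_t(q,\xi(p))\,e$ has nonnegative second derivative in directions orthogonal to $e$.

Both assumptions hold for the bilinear technology of Section 6.

The positive constants $c,C$, and the meaning of "small $t$", depend only on $X,y,w,v$ and $\kappa$ unless we say otherwise. They never depend on $t$ or $\mu$.

## 3 Worst-Case Comparative Statics

This section defines the two measures of adjustment and states the main result. For an equilibrium, let
$$
s=\max_{(q,x)\in\operatorname{supp}\pi_t}|q-x|,\qquad u=w_t-w .
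$$
The number $s$ is the largest distance between a worker and their replacement. The oscillation $\operatorname{osc}u=\max_Xu-\min_Xu$ is the largest change in the earnings gap between two workers. We write $\int_{[x,q]}\mathcal A_t$ for the line integral along the straight chord from $x$ to $q$.

**Lemma 1.** *Basic Estimates.* For small $t$ and all $q,x\in X$,
$$
y_t(q,x)-y_t(x,x)\le w(q)-w(x)+\int_{[x,q]}\mathcal A_t-\frac\kappa2|q-x|^2. \tag{3}
$$
Every equilibrium satisfies $\int|q-x|^2d\pi_t\le Ct^2$, and $s=0$ if $\mathcal A_t$ is a gradient. If $\mu$ has full support, then
$$
|\nabla u-\mathcal A_t|\le Cs\ \text{ almost everywhere},\qquad \operatorname{osc}u\le C(s+t). \tag{4}
$$

The proof is in Appendix B.1. Average reallocation is thus of order $t$ at most, in every dimension. The largest reallocation and the level of earnings behave differently. Let $\mathsf R(t)$ and $\mathsf W(t)$ be the suprema of $s$ and $\operatorname{osc}u$ over all equilibria of all economies with a smooth, strictly positive density on $X$.

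**Theorem 1.** *Worst-Case Response and the Number of Skills.* Under Assumption 1, the following hold for small $t>0$.

1. If $d=1$, then $\mathsf R(t)=0$ and $\mathsf W(t)\le Ct$.
2. If $d=2$, the change is not symmetric, and Assumption 2 holds, then $\mathsf R(t)$ and $\mathsf W(t)$ lie in $[c\sqrt t,\,C\sqrt t]$.
3. If $d\ge3$ and the change is not symmetric, then $\mathsf R(t)$ and $\mathsf W(t)$ lie in $[c,\,C]$.

The first statement follows from Lemma 1, since every field on an interval is a gradient. The upper bounds in the third follow from (4) and $s\le\operatorname{diam}X$. Theorem 2 gives the upper bounds in the second. Proposition 3 and Theorem 4 give the lower bounds on $\mathsf W$, and (4) transfers them to $\mathsf R$.

## 4 A Distribution-Free Bound with Two Skills

This section bounds reallocation by the asymmetry of technological change. Assumptions 1 and 2 hold throughout, and $t$ is small.

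**Theorem 2.** *Square-Root Bound.* Let $d=2$. For every probability measure $\mu$ on $X$ and every equilibrium,
$$
s\le C\sqrt{\epsilon_t}.
$$
If $\mu$ has full support, then also $|\nabla u-\mathcal A_t|\le C\sqrt{\epsilon_t}$ almost everywhere, and $\operatorname{osc}u\le C\sqrt t$.

Section 4.1 signs the unabsorbed part of technological change along each replacement. Section 4.2 shows that it is large near a long replacement. Section 4.3 integrates it around a closed curve, which is the only step that uses $d=2$.

### 4.1 The Wedge along a Replacement

The *wedge* along a Lipschitz curve $\gamma$ is
$$
h=\mathcal A_t(\gamma)\cdot\gamma'-(u\circ\gamma)' ,
$$
defined almost everywhere. It is the finite counterpart of the residual $\dot{\mathcal A}-\nabla\dot w$ in the Helmholtz decomposition of BOT. Around a closed curve earnings cancel, so that
$$
\int h=\oint_\gamma\mathcal A_t. \tag{5}
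$$

Suppose $x'$ replaces $x\ne x'$. The *segment* of this replacement is the curve $(q_\theta)_{0\le\theta\le1}$ from $x$ to $x'$ defined by
$$
\nabla_2y_t(q_\theta,x)=(1-\theta)\nabla_2y_t(x,x)+\theta\,\nabla_2y_t(x',x). \tag{6}
$$
With a bilinear technology it is a straight line.

**Lemma 2.** *Positive Wedge.* Traverse the segment of a pair $(x',x)\in\operatorname{supp}\pi_t$ at unit speed. At almost every point $q$ of the segment,
$$
h\ge c\left(|q-x|+\frac{S(q,x)}{s}\right).
$$

The proof is in Appendix B.2. The inequality holds point by point, which allows us to cut segments where they cross.

### 4.2 Long Replacements

The bound in Lemma 2 can be small near the start of a segment. The next result shows that it cannot be small near the middle of a long replacement, whichever segment passes there.

**Lemma 3.** *A Region with a Large Wedge.* Suppose $s>0$, and let $(x_1,x_0)\in\operatorname{supp}\pi_t$ satisfy $|x_1-x_0|\ge s/2$. Let $m=q_{1/2}$ be the midpoint of its segment. There is a constant $c_0>0$ such that $\rho=c_0s$ has two properties. First, $|x_0-m|>\rho$. Second, the segment of every matched pair, traversed at unit speed, has $h\ge\rho$ at almost every point within distance $\rho$ of $m$.

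The proof is in Appendix B.3.

### 4.3 Closed Chains

Let $|X|$ be the area of $X$, and let $h_-=\max\{-h,0\}$.

**Lemma 4.** *Closed Curves in the Plane.* Let $d=2$ and $\epsilon_t<2$. Let $\gamma:[0,T]\to X$ be a piecewise smooth unit-speed curve with $T>0$ and $\gamma(0)=\gamma(T)=m$. Suppose $h\ge\rho>0$ at almost every time at which $|\gamma-m|\le\rho$. Then
$$
\rho^2\le\epsilon_t|X|+\int_0^Th_- .
$$

The proof is in Appendix B.4. Neither the length of the curve nor its number of windings enters the bound.

We now prove Theorem 2. Suppose $s>0$. Since $\pi_t$ has equal marginals, there is a stationary Markov chain $x_0,x_1,\dots$ in which each pair $(x_{k+1},x_k)$ has law $\pi_t$. Almost surely all these pairs lie in $\operatorname{supp}\pi_t$, and by Poincaré recurrence $\liminf_n|x_n-x_0|=0$. With positive probability $|x_1-x_0|\ge s/2$. Fix a realization with all three properties, and take $m$ and $\rho$ from Lemma 3.

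Choose $n$ with $x_n$ close to $x_0$. Join the segments from $x_0$ to $x_1$, from $x_1$ to $x_2$, and so on up to $x_n$, omitting steps of length zero. Close the curve with the chord $[x_n,x_0]$. The wedge is nonnegative on the segments by Lemma 2, and it is bounded in absolute value by $C$ on the chord. If $x_n$ is close enough to $x_0$, the chord stays farther than $\rho$ from $m$.

Start this closed curve at $m$ and apply Lemma 4:
$$
c_0^2s^2\le\epsilon_t|X|+C|x_n-x_0| .
$$
The last term can be made arbitrarily small, which gives the bound on $s$. The bounds on earnings follow from (4). ∎

## 5 Extremal Economies

This section constructs the lower bounds, using only Assumption 1. Section 5.1 reduces the task to the construction of a curve. Sections 5.2 and 5.3 construct it.

### 5.1 Ladders

Let $\Gamma$ be a simple piecewise smooth arc in the interior of $X$. For $x,q\in\Gamma$, let $\Gamma[x,q]$ be the subarc oriented from $x$ to $q$, and define
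$$
F(x,q)=\int_{\Gamma[x,q]}\mathcal A_t-\int_{[x,q]}\mathcal A_t .
$$
This is the circulation around the subarc closed by its chord. We call $\Gamma$ a *ladder* if
$$
|F(x,q)|\le\frac\kappa2|q-x|^2\qquad\text{for all }x,q\in\Gamma. \tag{7}
$$

**Lemma 5.** *Earnings along a Ladder.* Fix a small $t$, a ladder $\Gamma$, and a probability measure $\mu$ with support $\Gamma$. Let smooth positive densities $f_k$ converge weakly to $\mu$, and let $u_k$ be their equilibrium earnings changes. Then
$$
u_k(q)-u_k(x)\to\int_{\Gamma[x,q]}\mathcal A_t\qquad\text{for all }x,q\in\Gamma .
$$

The proof is in Appendix B.5. Such densities always exist: mollify $\mu$ and mix in a little of the uniform distribution.

**Circulation and Area.** Suppose the change is not symmetric. Place the origin at an interior point where $\dot\Omega\neq0$. By the normal form of antisymmetric matrices, there are orthonormal coordinates and $\beta>0$ with $\dot\Omega(0)e_1=\beta e_2$ and $\dot\Omega(0)e_2=-\beta e_1$.

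Let $\gamma$ be a closed curve within distance $r$ of the origin. If $d>3$, suppose it lies in a translate of the span of $e_1,e_2,e_3$. Let $\operatorname{Area}(\gamma)$ be the signed area of its projection on the first two coordinates. Since $\|\Omega_t(x)-t\dot\Omega(0)\|\le Ct(|x|+t)$, formula (A.1) gives
$$
\Big|\oint_\gamma\mathcal A_t-t\beta\operatorname{Area}(\gamma)\Big|\le Ct(r+t)\operatorname{diam}(\gamma)\operatorname{length}(\gamma). \tag{8}
$$

### 5.2 Two Skills

**Proposition 3.** *The Square Root Is Attained.* Let $d=2$ and suppose the change is not symmetric. For each small $t>0$ there are a smooth positive density and two groups of workers, each of mass at least $0.49$, such that every member of one group gains at least $c\sqrt t$ relative to every member of the other.

To prove this, consider the spiral
$$
\Gamma=\Big\{r\Big(1+\frac{\vartheta}{2\pi n}\Big)(\cos\vartheta,\sin\vartheta):0\le\vartheta\le2\pi n\Big\},
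$$
which runs from $a=(r,0)$ to $b=(2r,0)$. Closed by its chord, it has signed area at least $\pi nr^2$, diameter at most $4r$ and length at most $Cnr$. Fix $r$ small. By (8), $F(a,b)\ge ctn$ for small $t$.

Two points whose parameters differ by $\vartheta$ are joined by a subarc of length at most $Cr\vartheta$, and their distances from the origin differ by $r\vartheta/(2\pi n)$. Each subarc is therefore at most $Cn$ times as long as its chord. By (A.2),
$$
|F(x,q)|\le Ctn^2|q-x|^2 .
$$
The spiral is thus a ladder for $n=\lfloor c'/\sqrt t\rfloor$ with a small constant $c'$. For this $n$ we have $\int_\Gamma\mathcal A_t\ge ctn-Ct\ge c''\sqrt t$.

Let $\mu$ put mass $0.495$ on each of $a$ and $b$ and spread the rest uniformly along $\Gamma$. Apply Lemma 5. Since the $u_k$ are uniformly Lipschitz, balls around $a$ and $b$ whose radius is a small multiple of $\sqrt t$ form the required groups for large $k$. ∎

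### 5.3 Three or More Skills

**Theorem 4.** *Arbitrary Earnings Changes.* Let $d\ge3$ and suppose the change is not symmetric. Fix distinct interior types $a_1,\dots,a_k$ with $k\ge2$. There are $c,t_0>0$, depending also on these types, with the following property.

Take any $0<t\le t_0$, any target changes $g\in[-c,c]^k$, any population shares $\alpha_1,\dots,\alpha_k$, and any $\eta>0$. Then there are a smooth positive density and disjoint balls $B_j$ centered at $a_j$ such that $B_j$ has mass at least $\alpha_j-\eta$ and, after adding a constant to $w_t$,
$$
|w_t(x)-w(x)-g_j|\le\eta\qquad\text{for all }x\in B_j\text{ and all }j .
$$

The range of targets does not shrink with $t$. Even the locations and sizes of groups that make up nearly the whole population do not determine which of them gains.

**The Coil.** Let $Q=[-1,1]^d$. The *axis* of a cube is the line segment joining the centers of its two faces normal to $e_3$, oriented upward. Its *core* is the concentric cube scaled by $0.95$. Let $\Gamma_0$ be the axis of $Q$. For the eight points $c_i\in\{\pm\frac12\}^3\times\{0\}^{d-3}$, set $T_i(x)=c_i+\frac25x$. The cubes $T_iQ$ are disjoint and lie in $0.9\,Q$.

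Let $z_1,\dots,z_7$ be the following points of the $(x_1,x_2)$-plane:
$$
(\tfrac12,\tfrac12),\ (0,\tfrac12),\ (-\tfrac12,\tfrac12),\ (-\tfrac12,0),\ (-\tfrac12,-\tfrac12),\ (0,-\tfrac12),\ (\tfrac12,-\tfrac12).
$$
The polygonal arc $\Gamma_1$ has three parts.

1. It rises along $\Gamma_0$ from height $-1$ to height $-0.95$, and moves horizontally to $z_1$.
2. It alternately rises and descends between heights $\pm0.95$ at $z_1,\dots,z_7$, moving horizontally from each $z_j$ to the next.
3. From $z_7$ at height $0.95$ it returns horizontally to $\Gamma_0$, and rises to height $1$.

This arc is simple. Its four long ascents contain the axes of the eight cubes $T_iQ$, and it meets these cubes nowhere else. The closed curve $\Gamma_1-\Gamma_0$ has $\operatorname{Area}=3/4$.

Define $\Gamma_{n+1}$ by replacing the axis of each $T_iQ$ in $\Gamma_1$ with $T_i\Gamma_n$. Every $\Gamma_n$ is a simple polygonal arc that agrees with $\Gamma_0$ outside the core of $Q$. As oriented chains,
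$$
\Gamma_{n+1}-\Gamma_0=(\Gamma_1-\Gamma_0)+\sum_{i=1}^8T_i(\Gamma_n-\Gamma_0). \tag{9}
$$
The enclosed area therefore grows like $\Lambda^n$, where $\Lambda=8(2/5)^2=32/25$.

Appendix B.6 shows that the constant in condition (7) grows at the same rate: $|F(x,q)|\le Ct\Lambda^n|q-x|^2$. We can thus take $t\Lambda^n$ of order one. For the spiral, in contrast, area grows like $n$ while this constant grows like $n^2$. Appendix B.7 completes the proof of Theorem 4 by placing one adjustable coil between each pair of consecutive groups.

## 6 Bilinear Technology

Let $y_t(q,x)=q^\top\Sigma_tx$, where $\Sigma_t$ is smooth and $\Sigma_0$ is symmetric and positive definite. Assumption 1 holds with $w(x)=v(x)=\frac12x^\top\Sigma_0x$. Assumption 2 holds for small $\bar t$, because both gradient maps are linear and invertible and $\nabla^2_{11}y_t=0$. Here $\Omega_t=\Sigma_t-\Sigma_t^\top$.

**Skill-Biased Change.** The quantitative exercise of BOT has two skills and a change that is not symmetric. Its worst-case effect is of exact order $\sqrt t$. Now add a third skill and leave the third row and column of $\Sigma_t$ unchanged over time. The worst-case effect becomes of order one, although the change does not involve the new skill.

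**Antisymmetric Change.** Our examples cover $\Sigma_t=I+tJ$ with $J\ne0$ antisymmetric. Section 4.4 of BOT concludes that such a change leaves earnings unaffected to first order. That conclusion requires $f(x)Jx$ to be divergence-free and tangent to the boundary, which means that the distribution is invariant under the rotations $e^{tJ}$. Antisymmetry alone does not imply this. Without the invariance, a purely antisymmetric change attains the rates in Theorem 1.

**Rotations.** For $\Sigma_t=e^{tJ}$, equilibrium is quadratic optimal transport between $\mu$ and its rotated copy. Theorem 2 then has an elementary consequence. Rotate any finite set of points in the unit disk by an angle $t$ about the center. Every least-squares matching of the points with their images pairs points at distance at most $C\sqrt t$, where $C$ is an absolute constant.

## 7 Conclusion

For technological change that is not symmetric, distribution-free comparative statics hold at the rate $\sqrt t$ with two skills and fail with three. These results are consistent with differentiability for each fixed density, because the extremal densities depend on $t$. Our two-skill bound uses Assumption 2, and its constant depends on the initial assignment. We do not know whether either restriction can be removed.

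## References

Boerma, J., A. Ottolini, and A. Tsyvinski (2025): "Multidimensional Sorting: Comparative Statics," arXiv:2512.10853, version of August 2026.

Bouchitté, G., C. Jimenez, and M. Rajesh (2007): "A New $L^\infty$ Estimate in Optimal Mass Transport," *Proceedings of the American Mathematical Society*, 135.

Caja-Lopez, F.-U., M. G. Delgadino, and J. Kitagawa (2026): "Stability of Optimal Transport Maps and Second Variation of the 2-Monge-Kantorovich Distance," arXiv:2605.24232.

Delalande, A., and Q. Mérigot (2023): "Quantitative Stability of Optimal Transport Maps under Variations of the Target Measure," *Duke Mathematical Journal*, 172.

Ford, W. (2026a): "Quantitative Uniqueness of Kantorovich Potentials," arXiv:2603.29595.

Ford, W. (2026b): "Quantitative Stability, Coercivity and Uniqueness of Optimal Transport Plans," arXiv:2609.35574.

Gallouët, A., Q. Mérigot, and B. Thibert (2022): "Strong c-Concavity and Stability in Optimal Transport," arXiv:2207.11042.

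Gigli, N. (2011): "On Hölder Continuity-in-Time of the Optimal Transport Map towards Measures along a Curve," *Proceedings of the Edinburgh Mathematical Society*, 54.

Jylhä, H., and T. Rajala (2016): "$L^\infty$ Estimates in Optimal Mass Transportation," *Journal of Functional Analysis*, 270.

Kim, Y.-H., and R. J. McCann (2010): "Continuity, Curvature, and the General Covariance of Optimal Transportation," *Journal of the European Mathematical Society*, 12.

Letrouit, C. (2025): "Unstable Optimal Transport Maps," arXiv:2510.13265.

Letrouit, C., and Q. Mérigot (2024): "Gluing Methods for Quantitative Stability of Optimal Transport Maps," arXiv:2411.04908.

Li, W., and R. H. Nochetto (2021): "Quantitative Stability and Error Estimates for Optimal Transport Plans," *IMA Journal of Numerical Analysis*, 41.

Lindenlaub, I. (2017): "Sorting Multidimensional Types: Theory and Application," *Review of Economic Studies*, 84.

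Lise, J., and F. Postel-Vinay (2020): "Multidimensional Skills, Sorting, and Human Capital Accumulation," *American Economic Review*, 110.

Loeper, G. (2009): "On the Regularity of Solutions of Optimal Transportation Problems," *Acta Mathematica*, 202.

Lyons, T. (1998): "Differential Equations Driven by Rough Signals," *Revista Matemática Iberoamericana*, 14.

Villani, C. (2009): *Optimal Transport: Old and New*, Springer.

Whitney, H. (1935): "A Function Not Constant on a Connected Set of Critical Points," *Duke Mathematical Journal*, 1.

# Appendix

## A Mathematical Background

This appendix collects three standard tools.

### A.1 Circulation

Let $E$ be a $C^1$ field on a convex set, and let $\Omega=DE-DE^\top$. Let $\gamma$ be a closed Lipschitz curve and $m$ a point, both in this set. Stokes' theorem on the cone from $m$ over $\gamma$ gives
$$
\oint_\gamma E=\int\!\!\int_0^1 r\,\gamma'(\sigma)^\top\,\Omega\big(m+r(\gamma(\sigma)-m)\big)\,(\gamma(\sigma)-m)\,dr\,d\sigma . \tag{A.1}
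$$
In particular,
$$
\Big|\oint_\gamma E\Big|\le\frac12\max\|\Omega\|\cdot\max|\gamma-m|\cdot\operatorname{length}(\gamma). \tag{A.2}
$$
If $d=2$ and $\gamma$ is a rectifiable Jordan curve, Green's theorem bounds $|\oint_\gamma E|$ by $\max\|\Omega\|$ times the enclosed area.

### A.2 Segments

Let Assumption 2 hold. The map $\nabla_2y_t(\cdot,x)$ is a diffeomorphism between convex sets, and its derivative and inverse derivative are uniformly bounded. It is therefore uniformly bi-Lipschitz. Hence the segment (6) is well defined and smooth, and for a constant $L\ge1$,
$$
0<|q_\theta'|\le L|x'-x|,\qquad |q_\theta-x|\ge\theta|x'-x|/L . \tag{A.3}
$$

For a job $\xi\in X$, let $\phi_\xi(\theta)=y_t(q_\theta,\xi)-y_t(q_\theta,x)$. We claim that
$$
\phi_\xi''\ge-K|\phi_\xi'|
$$
for a constant $K$.

Fix $\theta$, and set $e=q_\theta'$ and $p=\nabla_1y_t(q_\theta,\xi)-\nabla_1y_t(q_\theta,x)$. As $\xi$ varies, $p$ ranges over a bounded convex set containing $0$. We have $\phi_\xi'=p\cdot e$ and
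$$
\phi_\xi''=e^\top\big[\nabla^2_{11}y_t(q_\theta,\xi)-\nabla^2_{11}y_t(q_\theta,x)\big]e+p\cdot q_\theta''=:H(p).
$$
Clearly $H(0)=0$. Also $\nabla H(0)=0$, because the gradient of $\phi_\xi''$ in $\xi$ at $\xi=x$ is the second derivative of (6) in $\theta$.

The Hessian of $H$ has norm at most $C|e|^2$, and it is nonnegative on $e^\perp$ by Assumption 2. Splitting $p$ into components parallel and orthogonal to $e$ gives $p^\top\nabla^2H\,p\ge-C|e||p||p\cdot e|$ at every point between $0$ and $p$. Taylor's formula proves the claim.

Write $\phi=\phi_\xi$ and $\lambda=e^{-K}$. By the claim, $e^{K\theta}\phi'$ is nondecreasing where $\phi'>0$, and $e^{-K\theta}\phi'$ is nondecreasing where $\phi'<0$. A positive slope thus persists forward, and a negative slope persists backward, up to the factor $\lambda$. For $0<\theta<1$, the mean value theorem gives
$$
\phi(\theta)>\phi(0)\quad\Longrightarrow\quad\phi'\ge\lambda\,\frac{\phi(\theta)-\phi(0)}{\theta}\ \text{ on }[\theta,1], \tag{A.4}
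$$
$$
\phi(\theta)>\phi(1)\quad\Longrightarrow\quad-\phi'(\theta)\ge\lambda\,\big(\phi(\theta)-\phi(1)\big). \tag{A.5}
$$

### A.3 Loop Erasure

Let $\gamma:[a,b]\to\mathbb R^d$ be a unit-speed Lipschitz curve with distinct endpoints. Call a closed set $G\subset[a,b]$ *admissible* if it contains $a$ and $b$, and $\gamma$ takes equal values at the two ends of each gap of $G$.

The derivative of any Lipschitz function of $\gamma$ integrates to zero over each gap. Running $\gamma$ only at times in $G$ therefore gives a unit-speed curve from $\gamma(a)$ to $\gamma(b)$. Line integrals along this curve are the corresponding integrals over $G$.

The intersection of a nested family of admissible sets is admissible, since by compactness each of its gaps is a limit of gaps of the members. By Zorn's lemma there is a minimal admissible $G$. If $\gamma(\sigma)=\gamma(\sigma')$ for $\sigma<\sigma'$ in $G$, then $G\setminus(\sigma,\sigma')$ is admissible, so $G$ does not meet $(\sigma,\sigma')$. The curve obtained from a minimal $G$ is thus a simple arc.

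## B Proofs

### B.1 Proof to Lemma 1

Assumption 1 gives $y_0(q,x)-y_0(x,x)\le w(q)-w(x)-\kappa|q-x|^2$ and $\nabla w(x)=\nabla_1y_0(x,x)$. Let $g=y_t-y_0$. Then $g(q,x)-g(x,x)$ differs from $\int_{[x,q]}\mathcal A_t$ by at most $\max\|\nabla_{12}^2g\|\,|q-x|^2\le Ct|q-x|^2$. This proves (3) for small $t$.

Integrate (3) against $\pi_t$. The left side is nonnegative by optimality, and the terms in $w$ cancel because the marginals are equal. Hence
$$
\frac\kappa2\int|q-x|^2d\pi_t\le\int\Big(\int_{[x,q]}\mathcal A_t\Big)d\pi_t\le Ct\int|q-x|\,d\pi_t .
$$
The Cauchy-Schwarz inequality gives the mean-square bound. If $\mathcal A_t$ is a gradient, the middle term is zero, so $s=0$.

Finally, (2) gives $\nabla u(q)-\mathcal A_t(q)=\nabla_1y_t(q,x)-\nabla_1y_t(q,q)$, which has norm at most $Cs$. Since $u$ is Lipschitz and $X$ is convex, (4) follows. ∎

### B.2 Proof to Lemma 2

We first use the parameter $\theta$. Fix $\theta\in(0,1)$ at which $w_t(q_\theta)$ is differentiable, and write $q=q_\theta$. Since $\mathcal A_t(q)+\nabla w(q)=\nabla_1y_t(q,q)$,
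$$
h(\theta)=\nabla_1y_t(q,q)\cdot q_\theta'-\frac{d}{d\theta}w_t(q_\theta)=\phi_q'(\theta)-\frac d{d\theta}S(q_\theta,x),
$$
where the job $q$ is held fixed in $\phi_q'$.

For the first term, add (3) to the same inequality with $q$ and $x$ exchanged:
$$
\phi_q(\theta)-\phi_q(0)=y_t(q,q)+y_t(x,x)-y_t(q,x)-y_t(x,q)\ge\kappa|q-x|^2 .
$$
By (A.4),
$$
\phi_q'\ge\lambda\kappa|q-x|^2/\theta\qquad\text{on }[\theta,1]. \tag{A.6}
$$

For the second term, we show that $-\frac d{d\theta}S(q_\theta,x)\ge\lambda S(q,x)$. If $S(q,x)=0$, then $\theta$ is an interior minimum and the derivative is zero. Otherwise use (1) to choose $\xi$ with $S(q,\xi)=0$. For all $\sigma\in[0,1]$,
$$
S(q_\sigma,x)-S(q_\sigma,\xi)=\phi_\xi(\sigma)+v_t(x)-v_t(\xi).
$$
The function $S(q_\sigma,\xi)$ is minimized at $\sigma=\theta$, so $\frac d{d\theta}S(q_\theta,x)=\phi_\xi'(\theta)$. Since $S(x',x)=0$, we also have
$$
\phi_\xi(\theta)-\phi_\xi(1)=S(q,x)+S(x',\xi)\ge S(q,x)>0 .
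$$
Now (A.5) gives the required inequality.

Thus $h(\theta)\ge\lambda\kappa|q-x|^2/\theta+\lambda S(q,x)$. Divide by $|q_\theta'|$, and use (A.3) and $|x'-x|\le s$. At unit speed the wedge is at least
$$
\frac{\lambda\kappa}{L^2}|q-x|+\frac{\lambda}{L}\,\frac{S(q,x)}{s}. \qquad ∎
$$

### B.3 Proof to Lemma 3

By (A.3), $|m-x_0|\ge s/(4L)$, and both $x_0$ and $x_1$ lie within $Ls$ of $m$. Define
$$
D(q,x)=y_t(q,x_0)+y_t(x_1,x)-y_t(q,x)-y_t(x_1,x_0).
$$
Since $S(x_1,x_0)=0$,
$$
S(q,x)=D(q,x)+S(q,x_0)+S(x_1,x)\ge D(q,x).
$$
Along the segment from $x_0$ to $x_1$ we have $D(m,m)=\phi_m(1)-\phi_m(1/2)$. By (A.6) with $\theta=1/2$,
$$
D(m,m)\ge\lambda\kappa|m-x_0|^2\ge2c_1s^2,\qquad\text{where }c_1=\frac{\lambda\kappa}{32L^2}.
$$

Next, $|\nabla_qD|\le C|x-x_0|$ and $|\nabla_xD|\le C|q-x_1|$. Both are at most $C's$ when $q,x\in X$ lie within $s$ of $m$. Hence there is a constant $c_2\in(0,1/2)$ such that $S(q,x)\ge D(q,x)\ge c_1s^2$ whenever $q$ and $x$ lie within $2c_2s$ of $m$.

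Let $q$ lie on the segment of a matched pair $(x',x)$, with $|q-m|\le c_2s$. Either $|q-x|\ge c_2s$, or $|x-m|\le2c_2s$ and then $S(q,x)/s\ge c_1s$. In both cases Lemma 2 gives $h\ge c_3s$ almost everywhere, for a constant $c_3>0$. Take $c_0=\min\{c_2,\,c_3,\,1/(8L)\}$. ∎

### B.4 Proof to Lemma 4

Let $B$ be the closed disk of radius $\rho$ around $m$.

**Step 1: No closed curve stays in $B$.** Suppose a closed curve of length $\ell>0$, made of pieces of $\gamma$ with their orientation, lies in $B$. By (5) and (A.2), $\rho\ell\le\epsilon_t\rho\ell/2$. This contradicts $\epsilon_t<2$.

**Step 2: An initial piece is not revisited.** The curve is injective near time zero, so it has a first return to $m$. Stopping it there preserves the hypotheses and does not increase $\int h_-$. We may thus assume $\gamma\ne m$ on $(0,T)$.

Choose $0<\delta_1<\min\{\rho,T/2\}$ with $\gamma$ injective on $[0,\delta_1]$. The compact set $\gamma([\delta_1,T-\delta_1])$ avoids $m$, so it avoids $\gamma([0,\delta])$ for some $0<\delta<\delta_1$. Suppose $\gamma(a)=\gamma(b)$ with $a\le\delta$ and $T-\delta_1\le b<T$. Then the pieces on $[b,T]$ and $[0,a]$ form a closed curve in $B$, contrary to Step 1. Hence $\gamma([0,\delta])$ and $\gamma((\delta,T))$ are disjoint.

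**Step 3: Erase the remaining loops.** Apply Appendix A.3 to $\gamma$ on $[\delta,T]$, and let $G$ be the resulting set of times. The simple arc obtained meets $\gamma([0,\delta])$ only at its endpoints. Together they form a rectifiable Jordan curve $\tilde\gamma$ through $m$.

By Step 1, $\tilde\gamma$ leaves $B$, so it has length at least $\rho$ inside $B$. The region it encloses lies in $X$ by convexity. By (5) and Green's theorem,
$$
\rho^2-\int_0^Th_-\le\int_{[0,\delta]\cup G}h=\oint_{\tilde\gamma}\mathcal A_t\le\epsilon_t|X| . \qquad ∎
$$

### B.5 Proof to Lemma 5

Fix $a\in\Gamma$ and set $\psi(q)=w(q)+\int_{\Gamma[a,q]}\mathcal A_t$. By (3) and (7),
$$
y_t(q,x)-y_t(x,x)\le\psi(q)-\psi(x)\qquad\text{for all }q,x\in\Gamma .
$$
Integrating against any coupling of $\mu$ with itself shows that the identity maximizes output. Every equilibrium for $\mu$ therefore has $S(x,x)=0$ on $\Gamma$.

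For $x\in\Gamma$, the function $w_t-y_t(\cdot,x)$ is thus minimized at $x$. If $\gamma$ parametrizes $\Gamma$ by length, it follows that $(w_t\circ\gamma)'=\nabla_1y_t(\gamma,\gamma)\cdot\gamma'$ almost everywhere. Hence every equilibrium for $\mu$ satisfies $u(q)-u(x)=\int_{\Gamma[x,q]}\mathcal A_t$.

Normalize the equilibria for $f_k$ so that earnings vanish at $a$. Earnings and profits are then uniformly bounded and uniformly Lipschitz. Any subsequence has a further subsequence along which they converge uniformly and the assignments converge weakly. The limit satisfies (1), and its slack integrates to zero against the limiting assignment. It is thus an equilibrium for $\mu$. All limits give the same value of $u(q)-u(x)$, which proves the lemma. ∎

### B.6 Circulation along the Coil

In this subsection $E$ is any $C^1$ field with $\|DE-DE^\top\|\le M$ on a convex set containing the curves considered. We define $F$ with $E$ in place of $\mathcal A_t$.

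**Lemma 6.** *Inserting Arcs.* Let $P$ be a simple polygonal arc. Let $R_1,\dots,R_k$ be disjoint closed cubes, each meeting $P$ exactly in its axis. Form $P'$ by replacing each axis with a simple polygonal arc $P_j\subset R_j$ that has the same endpoints and agrees with the axis outside the core. Let $b_j=\max_{P_j\times P_j}|F|$. Then, for $x,q\in P'$,
$$
|F(x,q)|\le CM+\sum_jb_j .
$$
If $x$ and $q$ do not lie in a common cube, then also
$$
|F(x,q)|\le C\Big(M+\sum_jb_j\Big)|q-x|^2 .
$$
Here $C$ depends only on $P$ and the cubes.

*Proof.* The subarc $P'[x,q]$ meets each $R_j$ in a possibly empty subarc of $P_j$. Replacing these subarcs by their chords changes the circulation by at most $\sum_jb_j$. The remaining closed curve has bounded length, so (A.2) gives the first bound.

Since $P$ is a simple polygonal arc, each of its subarcs is at most $C_1$ times as long as its chord, for some $C_1\ge1$. Choose $\delta>0$ such that $C_1\delta$ is less than the distance from each core to the complement of its cube. If $|q-x|\ge\delta$, the second bound follows from the first.

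Suppose $|q-x|<\delta$ and the two points do not lie in a common cube. Then neither lies in a core, so both lie on $P$. The subarc $P[x,q]$ has length less than $C_1\delta$. It avoids every core, since otherwise it would lie within a single cube. It therefore equals $P'[x,q]$, and (A.2) gives $|F(x,q)|\le CM|q-x|^2$. ∎

We also need coils of adjustable size and orientation. For $\zeta\in[-1,1]$, let $\Gamma_n^\zeta$ be the image of $\Gamma_n$ under
$$
(x_1,x_2,x_3)\mapsto(|\zeta|x_1,\ \zeta x_2,\ |\zeta|x_3),
$$
extended along $\Gamma_0$ to the endpoints $\pm e_3$. For $\zeta=0$ this is $\Gamma_0$. Each $\Gamma_n^\zeta$ agrees with $\Gamma_0$ outside the core of $Q$.

**Lemma 7.** *The Coil Estimate.* For all $n$, all $\zeta\in[-1,1]$ and all $x,q\in\Gamma_n^\zeta$,
$$
|F(x,q)|\le CM\Lambda^n|q-x|^2 ,
$$
where $C$ is independent of $n$, $\zeta$ and $E$.

*Proof.* Let $b_n$ and $k_n$ be the smallest constants such that $|F|\le b_nM$ and $|F(x,q)|\le k_nM|q-x|^2$ on $\Gamma_n$, for all fields $E$. Then $b_0=k_0=0$.

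On a copy of $\Gamma_n$ scaled by $r$, the first constant becomes $r^2b_n$ and the second is unchanged. Apply Lemma 6 with $P=\Gamma_1$ and the eight cubes $T_iQ$:
$$
b_{n+1}\le C+\Lambda b_n,\qquad k_{n+1}\le\max\{k_n,\ C(1+\Lambda b_n)\}.
$$
Since $\Lambda>1$, both sequences are $O(\Lambda^n)$. This proves the estimate when $x$ and $q$ both lie in $|\zeta|Q$.

Suppose both points lie outside $|\zeta|Q$. Then $F(x,q)$ is either zero or equal to the value of $F$ at the two ends of the scaled coil, and those ends are closer together than $x$ and $q$.

Suppose finally that only $q$ lies outside. Let $\bar q$ be the end of the scaled coil nearest to $q$. It is the projection of $q$ on $|\zeta|Q$, so $|x-\bar q|$ and $|\bar q-q|$ are at most $|x-q|$. The difference $F(x,q)-F(x,\bar q)$ is the circulation around the triangle $x,\bar q,q$, which is at most $CM|q-x|^2$ in absolute value. ∎

### B.7 Proof to Theorem 4

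**Step 1: The base curve.** By (8), we can fix $r>0$ with the following property for small $t$. The ball of radius $r$ around the origin lies in the interior of $X$, and any translate of $\ell(\Gamma_1-\Gamma_0)$ inside it has circulation at least $\frac12t\beta\ell^2$. Any translate of its mirror image under $x_2\mapsto-x_2$ inside the ball has circulation at most $-\frac12t\beta\ell^2$.

Choose disjoint cubes $R_j=o_j+r_1Q$, for $j=1,\dots,k-1$, that lie in this ball and avoid $a_1,\dots,a_k$. Choose a simple polygonal arc $P$ in the interior of $X$ that visits $a_1$, the axis of $R_1$, $a_2$, the axis of $R_2$, and so on up to $a_k$. We require that it traverse each axis upward and meet the cubes nowhere else. Such an arc exists because, for $d\ge3$, removing the cubes and finitely many line segments leaves the interior of $X$ connected. None of these choices depends on $t$.

**Step 2: The ladder.** Replace the axis of $R_j$ with $o_j+r_1\Gamma_n^{\zeta_j}$, and call the resulting arc $\Gamma$. Apply Lemma 7 to points in a common cube and Lemma 6 to all other pairs, with $M=\epsilon_t\le Ct$. This gives
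$$
|F(x,q)|\le C_*t\Lambda^n|q-x|^2\qquad\text{for all }x,q\in\Gamma,
$$
where $C_*$ is independent of $t$, $n$ and the $\zeta_j$.

Let $n$ be the largest integer with $C_*t\Lambda^n\le\kappa/2$. For small $t$ we have $n\ge1$. Then $\Gamma$ is a ladder for every choice of the $\zeta_j$, and $t\Lambda^{n-1}\ge\kappa/(2C_*\Lambda^2)$.

**Step 3: Adjusting the coils.** Write
$$
\int_{\Gamma[a_j,a_{j+1}]}\mathcal A_t=\int_{P[a_j,a_{j+1}]}\mathcal A_t+\Phi_j(\zeta_j),
$$
where $\Phi_j$ is the circulation around coil $j$ closed by its axis. The function $\Phi_j$ is continuous.

By (9), $\Gamma_n-\Gamma_0$ is a sum of translates of $(2/5)^i(\Gamma_1-\Gamma_0)$, with $8^i$ of them for each $i=0,\dots,n-1$. By Step 1,
$$
\pm\Phi_j(\pm1)\ge\frac12t\beta r_1^2\sum_{i=0}^{n-1}\Lambda^i\ge\frac{\beta r_1^2\kappa}{4C_*\Lambda^2}=:3c .
$$
The integral along $P[a_j,a_{j+1}]$ is $O(t)$, and hence at most $c$ in absolute value for $t\le t_0$. Since $|g_{j+1}-g_j|\le2c$, the intermediate value theorem gives $\zeta_j$ such that
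$$
\int_{\Gamma[a_j,a_{j+1}]}\mathcal A_t=g_{j+1}-g_j .
$$

**Step 4: The distribution.** We may assume $\eta<1$. Let $\nu$ be normalized length on $\Gamma$, and set
$$
\mu=\Big(1-\frac\eta2\Big)\sum_j\alpha_j\delta_{a_j}+\frac\eta2\,\nu .
$$
Earnings changes are uniformly Lipschitz. We can therefore choose disjoint open balls $B_j$ around the $a_j$ on which every equilibrium $u$ varies by at most $\eta/2$.

Take smooth positive densities converging weakly to $\mu$, and normalize earnings so that $u(a_1)=g_1$. Far enough along the sequence, Lemma 5 gives $|u(a_j)-g_j|\le\eta/2$ for every $j$, and weak convergence gives each $B_j$ mass at least $\alpha_j-\eta$. Any such density has the required properties. ∎
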